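# The Limit of Purification for Partial Label Learning under Posterior-Dominated Flipping

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial label learning (PLL), each example carries a set of candidate labels that contains the true one. Progressive purification deletes unlikely candidates in order to enlarge a *pure level set*, a region of large posterior margin where the model predicts the Bayes label. Its analysis assumes that a false label is a candidate with probability at most $t$ times its posterior. We ask how far purity can extend under this assumption alone, and what a learner should do beyond that point. Let $\rho=(t+\sqrt{t^2+4})/2$. For any number of classes, purity can be guaranteed at margins above $(\rho-1)/(\rho+1)$ and no further. With infinite data and an unrestricted model, the first training epoch already reaches this limit. The optimal worst-case approximation factor for the error is $\rho$ for deterministic classifiers and $(1+\rho)/2$ for randomized ones. When $t$ is known, the latter is attained over mixtures from a hypothesis class, up to a growth-function term, by a convex quadratic loss that *rewards impurity*. For finite classes, we also attain it in expectation without knowing $t$.

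## 1 Introduction

Partial label learning trains a classifier from candidate sets instead of exact labels (Cour et al., 2011). Annotators tend to add labels that are plausible for the instance at hand, so candidate sets are *instance-dependent* (Xu et al., 2021).

For this setting, Xu et al. (2023) proposed POP, which alternates between fitting a model and deleting candidates with low scores. Their analysis says that the pure level set grows until the model nearly agrees with the Bayes classifier. It combines two kinds of assumption. The first concerns the data: the margin density is bounded above and below, and each flipping probability is at most $t$ times the posterior of the flipped label. We call the last condition *domination*. The second kind concerns the learner, whose pointwise error is assumed to be controlled by the corruption at larger margins.

Domination allows arbitrary dependence among candidates, and it allows a false label to be more frequent than the Bayes label. It is therefore natural to ask what it yields by itself. **How large can the pure level set be made, and is purification the right action outside it?** Our contributions are as follows.

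- We find the exact worst-case limit of purity. The population version of POP reaches it in one epoch and keeps it under every threshold schedule.
- We propose HOP, i.e. Hedging Over Partial labels, which outputs a randomized classifier. Given $t$, it attains the factor $(1+\rho)/2$ over any class of subexponential growth. This halves the worst-case relative excess error of deterministic classifiers. Both factors are optimal for every $t>0$ and every number of classes.
- We show that knowledge of $t$ is unnecessary. An untuned version of HOP loses at most $1.1\%$ in the excess factor. For finite classes, a second learner attains the optimal factor in expectation for all $t$ up to the sample size at once.

## 2 Related Work

Classical guarantees use the *ambiguity degree* $\varepsilon$, the largest probability that a given false label accompanies the true one (Cour et al., 2011; Liu & Dietterich, 2014). They give the approximation factor $1/(1-\varepsilon)$. Under domination this is $1/(1-t)$ for $t<1$, and nothing for $t\ge1$.

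Consistency results assume a specific generation process (Feng et al., 2020), or that the most frequent candidate is the Bayes label. Errandonea et al. (2026) prove consistency under the latter condition and bound the limiting risk when it fails by a prescribed amount. Domination does not imply that condition. Pure level sets were introduced for label noise by Zhang et al. (2021), and the reweighting step of POP is PRODEN (Lv et al., 2020).

The use of randomization against non-identifiability is well established in treatment choice (Manski, 2007; Stoye, 2007). For two classes, the pointwise minimizer of our untuned loss is a fractional rule of Manski's kind. Randomized hypotheses also improve the optimal error under adversarial noise (Cesa-Bianchi et al., 1999; Blanc, 2026). Blanc's binary learners bound the error by an observable linear certificate, which they control through minimax arguments and Frank–Wolfe-type steps. Our upper bounds share this scheme. What is new here is the purity threshold, the sharp multiclass certificates for domination, and the adaptation to $t$.

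## 3 Proposed Method

### 3.1 Preliminaries

Let $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$. A triple $(X,Y,S)$ satisfies $Y\in S\subseteq\mathcal Y$, and the learner sees $n$ independent copies of $(X,S)$. The true label is drawn from the posterior $\eta_j(x)=P(Y=j\mid x)$.

**Definition 1.** For $t>0$, the distribution is *$t$-dominated* if
$$P(j\in S\mid x,Y=y)\le t\,\eta_j(x)\qquad\text{whenever } j\ne y \text{ and } \eta_y(x)>0. \tag{1}$$

The margin $u(x)$ is the difference between the two largest posteriors. The level set $L(e)=\{x:u(x)\ge e\}$ is *pure* for a scoring function $f$ if the Bayes label is the unique maximizer of $f(x)$ throughout $L(e)$.

A function $f$ with values in the probability simplex defines a randomized classifier, with error $R(f)=\mathbb E[1-f_Y(X)]$. We identify deterministic classifiers with their one-hot encodings and write $R^\star$ for the Bayes error. For a class $\mathcal H$ of deterministic classifiers, let $\mathrm{OPT}=\inf_{h\in\mathcal H}R(h)$, and let $\Pi(n)$ be the largest number of labelings that $\mathcal H$ induces on $n$ points. The class need not contain the Bayes classifier. We assume the usual measurability conditions.

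Our results use the constants
$$\rho=\frac{t+\sqrt{t^2+4}}2,\qquad e_t=\frac{\rho-1}{\rho+1},\qquad \kappa_t=\frac{\rho-1}2,\qquad a=\frac{\rho-1}{\rho^2+1}.$$
Since $t=\rho-1/\rho$, they satisfy
$$e_t=\frac{t(1-e_t^2)}4,\qquad \kappa_t=\frac{t(1+e_t)}4,\qquad 0<a\le\min\Big\{\rho-1,\frac{\sqrt2-1}2\Big\}. \tag{2}$$

### 3.2 Overview

We first locate the margin below which candidate sets can conceal the Bayes label. Below it, committing to one label is costly in the worst case, so we design a loss that spreads mass over ambiguous candidates. Its first-order optimality condition bounds the true error. We then remove the dependence on $t$ and give matching lower bounds. All proofs are in the appendix.

### 3.3 The Largest Pure Level Set

With infinite data and an unrestricted model, POP acts separately at each $x$. For nonnegative label weights $v$, put
$$T_j(v)=\mathbb E\Big[\frac{v_j\mathbf 1\{j\in S\}}{\sum_{k\in S}v_k}\ \Big|\ x\Big],\qquad 0/0:=0.$$
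*Population POP* starts from $v^{(0)}=(1,\dots,1)$ and iterates
$$f^{(r)}\propto T(v^{(r-1)}),\qquad v^{(r)}_j=f^{(r)}_j\,\mathbf 1\big\{\max_k f^{(r)}_k-f^{(r)}_j<\tau_r\big\}. \tag{3}$$
The first step minimizes the reweighted cross-entropy exactly, ignoring emptied sets. The second step is purification. The thresholds $\tau_r>0$ are arbitrary, and $\tau_r>1$ gives a warm-up epoch. The top label is never deleted, so the normalization is well defined.

**Theorem 1.** *Let $t>0$ and $c\ge2$.*

1. *For every $t$-dominated distribution, every schedule and every $r\ge1$, the set $L(e)$ is pure for $f^{(r)}$ whenever $e>e_t$. Moreover, $R(\arg\max f^{(r)})\le\rho R^\star$, however ties are broken.*
2. *There are two $t$-dominated distributions with the same law of $(X,S)$ and the same margin $u(X)$, uniform on $[0,1]$, whose Bayes labels differ wherever $0<u\le e_t$.*

Thus no learner can guarantee that $L(e)$ is pure for any $e\le e_t$.

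### 3.4 The HOP Approach

For a weight $w\ge1$, define
$$\ell_w(f,S)=\begin{cases}w(1-f_y),&S=\{y\},\\[2pt] \dfrac w2\displaystyle\sum_{j\notin S}f_j-\dfrac12\sum_{j\in S}f_j(1-f_j),&|S|\ge2.\end{cases} \tag{4}$$
This convex loss charges for mass outside $S$ and rewards Gini impurity inside an ambiguous $S$. Along the simplex, its gradient can be taken to be
$$2\nabla_j\ell_w(f,S)=\begin{cases}-w,&S=\{j\},\\ w,&j\notin S,\\ 2f_j-1,&\text{otherwise.}\end{cases}$$

**Algorithm 1 (HOP).** *Input:* the sample, $\mathcal H$, $w$, and a tolerance $\epsilon\in(0,1]$.

1. Initialize $f$ to any member of $\mathcal H$.
2. Find $h\in\mathcal H$ maximizing $\mathrm{gap}(f,h)=\frac1n\sum_i\langle\nabla\ell_w(f(x_i),S_i),\,f(x_i)-h(x_i)\rangle$.
3. If the gap is at most $\epsilon$, output $\hat f=f$. Otherwise set $f\leftarrow(1-\frac\epsilon2)f+\frac\epsilon2h$ and return to step 2.

This is the method of Frank & Wolfe (1956). Step 2 is one cost-sensitive empirical risk minimization over $\mathcal H$.

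**Theorem 2.** *Let the distribution be $t$-dominated, and put $\zeta_n=5\sqrt{\ln\Pi(n)/n}+2\sqrt{\ln(1/\delta)/n}$. Each of the following holds with probability at least $1-\delta$.*

1. *HOP with $w=1+a$ satisfies*
$$R(\hat f)\le\frac{1+\rho}2\,\mathrm{OPT}+\zeta_n+2\epsilon.$$
2. *HOP with $w=1$ satisfies the same bound with the factor $1+\kappa_t/(1-a^2/4)\le1+1.011\,\kappa_t$.*
3. *Any $\hat h\in\mathcal H$ minimizing $\sum_i\mathbf 1\{h(x_i)\notin S_i\}$ satisfies $R(\hat h)\le\rho\,\mathrm{OPT}+\zeta_n$.*

*In parts 1 and 2, HOP makes at most $7/\epsilon^2$ updates. In addition, if $f(x)$ minimizes $\mathbb E[\ell_1(\cdot,S)\mid x]$ over the simplex at each $x$, then $L(e)$ is pure for $f$ for all $e>e_t$.*

The last statement shows that hedging gives up none of the guaranteed purity.

The constant $t$ cannot in general be recovered from candidate sets. One might therefore expect the small loss in part 2 to be unavoidable. It can be removed.

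**Theorem 3.** *Let $\mathcal H$ be finite. There is a learner that does not use $t$, outputs a mixture $\hat f$ of members of $\mathcal H$, and satisfies*
$$\mathbb E R(\hat f)\le\frac{1+\rho}2\,\mathrm{OPT}+\sqrt{\frac{8\ln(n^2|\mathcal H|)}n}+\frac1{2n}$$
*for every $t\in(0,n]$ and every $t$-dominated distribution.*

Finally, neither factor can be lowered, and a square-root remainder is needed in general.

**Theorem 4.** *Let $t>0$ and $c\ge2$.*

1. *For each $R^\star\in(0,1/(1+\rho)]$ there are two $t$-dominated distributions on a two-point instance space, and a two-element class, with $\mathrm{OPT}=R^\star$ in both and the following property. For every $n$, every learner has $\mathbb ER(\hat f)\ge\frac{1+\rho}2R^\star$ on one of them. Every learner that outputs a deterministic classifier has $R(\hat h)\ge\rho R^\star$ with probability at least $1/2$ on one of them.*
2. *There are $c_t,d_t>0$ such that, for $d_t\le d\le n\le2^{d/2}$, some class of size $2^d$ has the following property. Every learner has $\mathbb ER(\hat f)\ge\frac{1+\rho}2\mathrm{OPT}+c_t\sqrt{d/n}$ on some $t$-dominated distribution.*

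## 4 Further Analysis

We report no experiments. The table evaluates the formulas above.

| $t$ | Purity limit $e_t$ | Ambiguity-degree factor | Optimal deterministic factor | Optimal randomized factor | Untuned HOP |
|---|---|---|---|---|---|
| 0.5 | 0.123 | 2 | 1.281 | 1.140 | 1.141 |
| 1 | 0.236 | none | 1.618 | 1.309 | 1.311 |
| 2 | 0.414 | none | 2.414 | 1.707 | 1.715 |
| 5 | 0.677 | none | 5.193 | 3.096 | 3.108 |

The pair in Theorem 1(2) satisfies both data assumptions of Xu et al. (2023). On one member of the pair, any given learner disagrees with the Bayes classifier with probability at least $e_t/2$. A guarantee of closer agreement must therefore come from their assumptions on the learner.

These are worst-case statements. They do not exclude gains from purification on particular distributions, with restricted models, or at finite sample sizes. The deterministic lower bound in Theorem 4 uses an atom of $X$. Without atoms, a deterministic classifier outside $\mathcal H$ can imitate a randomized one (see Blanc, 2026).

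## 5 Conclusion

Under domination alone, the pure level set can be guaranteed down to the margin $e_t$ and no further. Population POP attains this limit and the best deterministic factor $\rho$. Hedging over the remaining candidates lowers the factor to the optimal $(1+\rho)/2$, for any number of classes. For finite hypothesis classes this requires no knowledge of $t$.

## A Appendix

### A.1 Proof of Theorem 1

**One epoch.** Fix $x$ and let $1$ be a Bayes label. Take $j\ne1$ and put $\Delta=\eta_1-\eta_j\ge0$. Suppose that $v_1>0$ and $v_1\ge v_j$. For $k\notin\{1,j\}$ let $\theta_k=v_k/(v_1+v_k)$. We have $T_1-T_j=\mathbb E[W\mid x]$, where
$$W=\frac{v_1\mathbf 1\{1\in S\}-v_j\mathbf 1\{j\in S\}}{\sum_{k\in S}v_k}.$$
We bound $W$ according to the true label.

- If $Y=1$, then $W\ge1-\mathbf 1\{j\in S\}-\sum_{k\ne1,j}\theta_k\mathbf 1\{k\in S\}$. Indeed, $W\ge0$ when $j\in S$. Otherwise $1-W$ is the total share of the other candidates, and the share of $k$ is at most $\theta_k$.
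- If $Y=j$, then $W\ge-1$.
- If $Y=k\notin\{1,j\}$, then $W\ge-(1-\theta_k)\mathbf 1\{j\in S\}$, because $k\in S$ and $v_j\le v_1$.

Taking expectations and using (1) gives
$$T_1-T_j\ge\Delta-t\Big[\eta_1\eta_j+\sum_{k\ne1,j}\eta_k\big(\theta_k\eta_1+(1-\theta_k)\eta_j\big)\Big].$$
The bracket is at most $\eta_1(1-\eta_1)$, so
$$T_1-T_j\ge\Delta-t\eta_1(1-\eta_1). \tag{5}$$
If $v_1$ is a largest weight, then every $\theta_k\le1/2$. With $s=\eta_1+\eta_j$, the bracket is then at most $(s^2-\Delta^2)/4+s(1-s)/2\le(1-\Delta^2)/4$. Hence
$$T_1-T_j\ge\Delta-t(1-\Delta^2)/4. \tag{6}$$

**Part 1.** The purification step in (3) preserves weak inequalities between coordinates.

Suppose $u(x)>e_t$. By (2), the right side of (6) is positive for all $j\ne1$. Induction from the uniform weights shows that $1$ is the unique maximizer of every $f^{(r)}$.

Suppose $u(x)\le e_t$. Since $u\ge2\eta_1-1$, (2) gives $t\eta_1\le\rho-1$. Call $j$ *bad* if $1-\eta_j>\rho(1-\eta_1)$. For a bad $j$ we have $\Delta>(\rho-1)(1-\eta_1)$, so the right side of (5) is positive.

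The inequality $v_j\le v_1$ holds initially, and it persists. If $v_1>0$, then $T_j<T_1$ by (5). If $v_1=0$, then $v_j=0$ and $T_j=T_1=0$. In neither case is $j$ a maximizer of the next scores. Thus no bad label is ever predicted, and integrating over $x$ gives the factor $\rho$.

**Part 2.** For $u\in[0,e_t]$ and $i\in\{1,2\}$, let $Q^i_u$ be the law of $(Y,S)$ with masses
$$(1,\{1\}):\ \frac{1-u}2,\qquad(2,\{2\}):\ \frac{1-u}2,\qquad(i,\{1,2\}):\ u.$$
It has $\eta_i=(1+u)/2$ and margin $u$. Condition (1) reads $u\le t(1-u^2)/4$, which holds by (2). The law of $S$ does not depend on $i$.

Let $X$ be uniform on $[0,1]$. Distribution $i$ uses $Q^i_x$ for $x\le e_t$. For $x>e_t$, both distributions use $\eta=(\frac{1+x}2,\frac{1-x}2,0,\dots)$ and $S=\{Y\}$. ∎

### A.2 Proof of Theorem 2

**Reduction to one label.** Fix $x$ and $j$, and write $\eta=\eta_j(x)$. Let $O_j=1$ if $S=\{j\}$, let $O_j=0$ if $j\notin S$, and let $O_j={?}$ otherwise. Put
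$$m_1=P(Y=j,O_j={?}\mid x),\qquad m_0=P(Y\ne j,O_j={?}\mid x).$$
Condition (1), with a union bound for $m_1$, gives
$$0\le m_0,m_1\le t\eta(1-\eta). \tag{7}$$
Define the affine function $E_j(z)=\eta+z(1-2\eta)$. For $f$ in the simplex,
$$\tfrac12\sum_jE_j(f_j)=1-\sum_j\eta_jf_j, \tag{8}$$
which is the conditional error of $f$.

**Lemma 1.** *For $\eta\in[0,1]$ and $\mu\in[0,1+\rho^2]$,*
$$\mu\big[a(1-2\eta)+t\eta(1-\eta)(2+a-\mu)\big]\le(\rho-1)(1-\eta).$$

*Proof.* The case $\mu=0$ is clear. Otherwise write $\mu=(1+\rho^2)/(1+s^2)$ with $s\ge0$, and let $K=t/a=(1+\rho)(1+\rho^2)/\rho$. After division by $a\mu$, the claim becomes
$$K(2+a-\mu)\,\eta(1-\eta)\le\eta+s^2(1-\eta).$$
The right side equals $(1+s)^2\eta(1-\eta)+(\eta-s(1-\eta))^2$. It thus suffices to show $K(2+a-\mu)\le(1+s)^2$. Since $K(1+a)=(1+\rho)^2$,
$$\begin{aligned}(1+s)^2-K(2+a-\mu)&=(1+s)^2-(1+\rho)^2-K\,\frac{s^2-\rho^2}{1+s^2}\\&=\frac{(s-\rho)^2\big(s^2+2(\rho+1)s+\rho^2+t\big)}{1+s^2}\ge0.\qquad∎\end{aligned}$$

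**Lemma 2.** *Let $(w,\gamma,\kappa)$ be either $(1+a,\ 1,\ \kappa_t)$ or $\big(1,\ \frac{2+a}{2-a},\ \frac{\kappa_t}{1-a^2/4}\big)$. Under $t$-domination, all randomized classifiers $f,g$ satisfy*
$$R(f)\le(1+\kappa)R(g)+\gamma\,\mathbb E\langle\nabla\ell_w(f(X),S),\,f(X)-g(X)\rangle.$$

*Proof.* Fix $x$ and $j$. Let $z=f_j(x)$, $\sigma=\gamma w$ and $G=2\gamma\nabla_j\ell_w$. Conditionally on $x$,
$$\mathbb EG=\sigma(1-2\eta)+m_1\big(\sigma+\gamma(2z-1)\big)-m_0\big(\sigma-\gamma(2z-1)\big).$$
Both factors $\sigma\pm\gamma(2z-1)$ are nonnegative. We claim that for $b\in[0,1]$,
$$E_j(z)-E_j(b)-(z-b)\,\mathbb EG\le\kappa E_j(b). \tag{9}$$
Both sides are affine in $b$. The substitution $(z,b,\eta,m_0,m_1)\mapsto(1-z,1-b,1-\eta,m_1,m_0)$ preserves (7) and (9). So it suffices to treat $b=1$, where $E_j(1)=1-\eta$. By (7), the left side of (9) is then at most
$$(1-z)\big[(\sigma-1)(1-2\eta)+t\eta(1-\eta)\big(\sigma+\gamma-2\gamma(1-z)\big)\big].$$

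For the first triple, this is $\frac12$ times the left side of Lemma 1 at $\mu=2(1-z)$. For the second, it is $\frac2{4-a^2}$ times that side at $\mu=(2+a)(1-z)$. In both cases $\mu\le2+a\le1+\rho^2$, so (9) follows.

Now take $b=g_j(x)$, sum over $j$, divide by two, use (8), and integrate over $x$. ∎

We use the following standard consequence of the Rademacher bound and Massart's lemma (Mohri et al., 2018, Chapter 3). Suppose a class of functions into $[-B,B]$ has at most $N$ restrictions to any $n$ points. Then with probability at least $1-\delta$, every population mean exceeds its empirical mean by at most
$$2B\sqrt{2\ln N/n}+B\sqrt{2\ln(1/\delta)/n}.$$
For $B=5/4$ and $N=\Pi(n)^2$, this is at most $\zeta_n$.

**Parts 1 and 2.** Fix $h^\circ\in\mathcal H$ and apply this bound to the functions
$$\psi_{h,h'}(x,S)=\gamma\langle\nabla\ell_w(h(x),S),\,h'(x)-h^\circ(x)\rangle,\qquad h,h'\in\mathcal H.$$
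They are bounded in absolute value by $\gamma w\le5/4$. The gradient is affine, so for any mixture $f=\sum_h\pi_hh$,
$$\gamma\langle\nabla\ell_w(f,S),f-h^\circ\rangle=\sum_{h,h'}\pi_h\pi_{h'}\psi_{h,h'}.$$
At $f=\hat f$, the empirical mean of this function is at most $\gamma\epsilon\le2\epsilon$. Lemma 2 gives $R(\hat f)\le(1+\kappa)R(h^\circ)+\zeta_n+2\epsilon$. Now let $R(h^\circ)\downarrow\mathrm{OPT}$. The constant $1.011$ follows from the bound on $a$ in (2).

For the running time, a step of size $\epsilon/2$ has quadratic term at most $(\epsilon/2)^2$, since $\|h(x)-f(x)\|_2^2\le2$. Each update therefore lowers the empirical loss by at least $\epsilon^2/4$. The loss lies in $[-\frac12,w]$, an interval of length less than $7/4$.

**Part 3.** Let $p_k=P(k\in S\mid x)$. For $i\ne j$, (7) gives $p_i-p_j\ge\eta_i-\eta_j-t\eta_j(1-\eta_j)$. Lemma 1 with $\mu=1$ and $\eta=1-\eta_j$ gives
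$$(1+a)t\eta_j(1-\eta_j)\le(\rho-1)\eta_j+a(1-2\eta_j).$$
Combining these and using $a\le\rho-1$,
$$\eta_i-\eta_j-(1+a)(p_i-p_j)\le(\rho-1)\eta_j+a(1-\eta_i-\eta_j)\le(\rho-1)(1-\eta_i).$$
Thus $1-\eta_j\le\rho(1-\eta_i)+(1+a)(p_i-p_j)$, which also holds for $i=j$. Take $j=\hat h(x)$ and $i=h^\circ(x)$, and integrate. Then apply the deviation bound to the functions $(1+a)(\mathbf 1\{h(x)\notin S\}-\mathbf 1\{h^\circ(x)\notin S\})$, whose empirical mean is nonpositive at $h=\hat h$.

**Purity.** On the simplex, up to a term independent of $f$,
$$\ell_1(f,S)=-\sum_{k\in S}f_k+\tfrac12\mathbf 1\{|S|\ge2\}\sum_{k\in S}f_k^2.$$
The negative $k$th partial derivative of its conditional mean is $\eta_k+m_0(1-f_k)-m_1f_k$, with $m_0,m_1$ computed for label $k$.

Let $1$ be the Bayes label, and suppose that a minimizer $f$ has a largest coordinate $j\ne1$. Then $f_j>0$ and $f_1\le\min\{f_j,1/2\}$. Put $\Delta=\eta_1-\eta_j$ and $V_k=\eta_k(1-\eta_k)$, so that $V_1\ge V_j$. Moving mass from $j$ to $1$ cannot lower the loss. Hence, by (7),
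$$\Delta\le t\big[f_1V_1+(1-f_j)V_j\big]\le\frac t2(V_1+V_j)\le\frac t4(1-\Delta^2).$$
Therefore $u(x)\le\Delta\le e_t$. ∎

### A.3 Proof of Theorem 3

Let $\Omega_t$ be the set of triples $\omega=(\eta,m_0,m_1)$ satisfying $\eta\in[0,1]$, (7), $m_1\le\eta$ and $m_0\le1-\eta$. It is compact and convex. The corresponding law of $O_j$ on $(0,?,1)$ is
$$q(\omega)=(1-\eta-m_0,\ m_0+m_1,\ \eta-m_1).$$
The key step is a bounded certificate that serves two different domination constants at once.

**Lemma 3.** *For all $t,t'>0$ and $z\in(0,1)$ there is $G=G_{t,t',z}\in[-2,2]^{\{0,?,1\}}$ such that*
$$\begin{aligned}G\cdot q(\omega)&\le U(\omega):=1-2\eta+\kappa_t\frac{1-\eta}{1-z}&&\text{for all }\omega\in\Omega_t,\\ G\cdot q(\omega')&\ge V(\omega'):=1-2\eta'-\kappa_{t'}\frac{\eta'}z&&\text{for all }\omega'\in\Omega_{t'}.\end{aligned}$$

*Proof.* Let $\mathrm{TV}=\frac12\|q(\omega)-q(\omega')\|_1$. We first show that
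$$V(\omega')-U(\omega)\le3\,\mathrm{TV}. \tag{10}$$
The left side is $2\Delta-J$, where $\Delta=\eta-\eta'$ and $J=\kappa_t\frac{1-\eta}{1-z}+\kappa_{t'}\frac{\eta'}z\ge0$. We may assume $\Delta>0$. Put
$$D=\min\{\Delta,\ t\eta(1-\eta),\ t'\eta'(1-\eta')\}.$$
Comparing the last coordinates of the two laws gives $\Delta\le\mathrm{TV}+m_1$. Comparing the first gives $\Delta\le\mathrm{TV}+m_0'$. Hence $\Delta-D\le\mathrm{TV}$, which proves (10) if $D=0$.

Suppose $D>0$, so that $\eta,\eta'\in(0,1)$. Let $\nu(t)=(1+e_t)/2=\rho/(1+\rho)$. This function is increasing, and $\kappa_t=t\nu(t)/2$. Differentiation gives
$$\frac{d\ln\nu}{d(1/t)}=-\Big(1-\frac1\rho\Big)\frac{\rho^2-1}{\rho^2+1}.$$
This is negative and increases with $1/t$. So $\ln\nu$ is a convex decreasing function of $1/t$. Since $p(1-p)/D$ is concave in $p$, the function
$$\phi(p)=\frac1p\,\nu\Big(\frac D{p(1-p)}\Big)$$
is log-convex on $(0,1)$.

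By the definition of $D$ and the monotonicity of $\kappa_t$, we have $\kappa_t(1-\eta)\ge\frac D2\phi(\eta)$ and $\kappa_{t'}\eta'\ge\frac D2\phi(1-\eta')$. The AM–GM inequality, the bound $z(1-z)\le\frac14$ and log-convexity yield
$$J\ge2D\sqrt{\phi(\eta)\phi(1-\eta')}\ge2D\,\phi\Big(\frac{1+\Delta}2\Big)\ge2D\,\frac{1+D}{1+\Delta}.$$
The last step uses $\nu\big(\frac{4D}{1-\Delta^2}\big)\ge\nu\big(\frac{4D}{1-D^2}\big)=\frac{1+D}2$, which follows from (2). Therefore
$$2\Delta-J\le2(\Delta-D)\frac{1+\Delta+D}{1+\Delta}\le3(\Delta-D),$$
and (10) follows.

Inequality (10) says that
$$\max_{\omega,\omega'}\ \min_{\|G\|_\infty\le3/2}\big[V(\omega')-U(\omega)+G\cdot(q(\omega)-q(\omega'))\big]\le0.$$
The expression is bi-affine on compact convex sets. By the minimax theorem, a single $G$ satisfies
$$G\cdot q(\omega)-U(\omega)\le G\cdot q(\omega')-V(\omega')\qquad\text{for all }\omega,\omega'.$$
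Let $c_0$ be the maximum of the left side. Taking $\eta=1$ and $\eta'=0$ gives $G(1)+1\le c_0\le G(0)-1$, so $|c_0|\le\frac12$. Then $G-c_0$ has the required properties. ∎

**The learner.** Use $N=n^2|\mathcal H|$ experts $i=(h_i,t_i)\in\mathcal H\times\{1/n,2/n,\dots,n\}$. Given positive weights $\pi$ summing to one, let $f=\sum_i\pi_ih_i$. On an example $(x,S)$, give expert $i$ the loss
$$g_i=\frac12\sum_{k:\,h_k(x)\ne h_i(x)}\pi_k(\Gamma_{ik}-\Gamma_{ki}),\qquad \Gamma_{ik}=G_{t_i,\,t_k,\,f_{h_i(x)}(x)}\big(O_{h_i(x)}\big).$$
All scores that occur here lie in $(0,1)$. We have $|g_i|\le2$, and $\sum_i\pi_ig_i=0$ by antisymmetry. Run exponential weights on these losses for one pass through the sample. Output the average $\hat f$ of the mixtures $f^1,\dots,f^n$, where $f^s$ is formed before example $s$ is seen.

**Analysis.** Suppose the distribution is $t_i$-dominated. Condition on $\pi$ and $x$, and group the terms of $2g_i$ by the label $j$ whose observation $O_j$ they use. Write $z=f_j(x)$.

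- For $j=h_i(x)$, the terms $\pi_k\Gamma_{ik}$ have total weight $1-z$. By Lemma 3, their expected sum is at most
$$(1-z)(1-2\eta_j)+\kappa_{t_i}(1-\eta_j)=(1+\kappa_{t_i})E_j(1)-E_j(z).$$
- For $j\ne h_i(x)$, the terms $-\pi_k\Gamma_{ki}$ with $h_k(x)=j$ have total weight $z$. Their expected sum is at most
$$-z(1-2\eta_j)+\kappa_{t_i}\eta_j=(1+\kappa_{t_i})E_j(0)-E_j(z).$$

Both bounds also hold when the sum is empty. By (8),
$$\mathbb E[g_i\mid\pi]\le(1+\kappa_{t_i})R(h_i)-R(f). \tag{11}$$

For any $n$ loss vectors in $[0,1]^N$, exponential weights with rate $\sqrt{8\ln N/n}$ has regret at most $\sqrt{(n/2)\ln N}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). We apply this to the rescaled losses $(g_i+2)/4$. Since $\sum_k\pi_kg_k=0$ in every round, it gives $\sum_sg_i^s\ge-\sqrt{8n\ln N}$. Taking expectations and using (11) and the linearity of $R$,
$$\mathbb ER(\hat f)\le(1+\kappa_{t_i})R(h_i)+\sqrt{8\ln N/n}.$$
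Choose $h_i$ optimal and $t_i\in[t,t+1/n]$. Since $d\kappa_t/dt\le\frac12$, the theorem follows. ∎

### A.4 Proof of Theorem 4

Write $\beta=1/(1+\rho)=(1-e_t)/2$.

**Part 1.** Give a point $x_1$ mass $R^\star/\beta$, and use $Q^i_{e_t}$ there in distribution $i$. At the other point let $Y=1$ and $S=\{1\}$. Let $\mathcal H$ consist of the two Bayes classifiers. Both distributions have Bayes error $R^\star$ and the same law of $(X,S)$, so the learner's output has the same law under both.

For every $f$, the two errors sum to at least $R^\star/\beta=(1+\rho)R^\star$. For every deterministic $h$, one of the two errors is at least $(1-\beta)R^\star/\beta=\rho R^\star$. Both claims follow.

**Part 2.** Let $X$ be uniform on $\{0,1\}^d$, and let $\chi_\alpha$ be the $2^d$ parity characters. Let $h_\alpha$ predict $1$ where $\chi_\alpha=1$ and $2$ elsewhere. Fix $p=\beta-\Delta$, with $\Delta\in[0,\beta]$ chosen below.

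In distribution $\alpha$, the label is $h_\alpha(x)$ with probability $1-p$, and the other label of $\{1,2\}$ is then added with probability $tp\le t\beta<1$. With probability $p$, the other label is the true one and appears alone. This distribution is $t$-dominated, and $\mathrm{OPT}=p$.

The set $\{h_\alpha(x)\}$, the other singleton and $\{1,2\}$ have probabilities
$$\big((1-p)(1-tp),\ p,\ tp(1-p)\big).$$
At $\Delta=0$ these equal $(\beta,\beta,e_t)$, which defines a law $P_0$ of $(X,S)$ that does not depend on $\alpha$. The three entries are polynomials in $\Delta$ that are positive at zero. Hence the $\chi^2$-divergence of each law from $P_0$ is at most $C\Delta^2$, for some $C=C(t)\ge\beta^{-2}$.

Take $\Delta=\sqrt{d\ln2/(2Cn)}$, which is at most $\beta$ because $d\le n$. The likelihood ratios $Z_\alpha$ of the whole sample then satisfy
$$\mathbb E_0Z_\alpha^2\le(1+C\Delta^2)^n\le2^{d/2}.$$

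For the learner's output, put $F_\alpha=\mathbb E_X[(\hat f_1-\hat f_2)\chi_\alpha]$. Its error in distribution $\alpha$ is at least $\frac12-\frac{1-2p}2F_\alpha$. Parseval's identity gives $\sum_\alpha F_\alpha^2\le1$. By the Cauchy–Schwarz inequality,
$$2^{-d}\sum_\alpha\mathbb E_\alpha F_\alpha=2^{-d}\,\mathbb E_0\sum_\alpha Z_\alpha F_\alpha\le2^{-d}\Big(\sum_\alpha\mathbb E_0Z_\alpha^2\Big)^{1/2}\le2^{-d/4}\le n^{-1/2}.$$
Since $\frac{1+\rho}2\beta=\frac12$, some $\alpha$ satisfies
$$\mathbb E_\alpha R(\hat f)-\frac{1+\rho}2\,\mathrm{OPT}\ge\Delta-\frac1{2\sqrt n}.$$
This is at least $\Delta/2$ once $d\ge2C/\ln2$. ∎
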